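# Exact recovery of semi-random planted cliques of size $\Omega(\sqrt n)$, assuming that sparse noisy parities are hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Planted Clique problem in the Feige–Kilian model. Only the edges leaving the clique are random. An adversary inspects them, deletes any of them, and chooses the rest of the graph. Assume that sparse parities with noise are hard to distinguish from random labels, even after preprocessing the examples. For every constant edge probability and every $\varepsilon>0$, we then give a randomized polynomial-time algorithm that outputs a list containing the planted clique whenever its size is $k\ge\varepsilon\sqrt n$. If all $k$-vertex subgraphs outside the clique have average degree at most $\gamma k$, for a constant $\gamma<1$, the recovery is exact. This conditionally answers questions of Feige and of Khanna. Against adversaries of any fixed polynomial circuit size, the usual assumption without preprocessing suffices.

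**Keywords:** Planted cliques · Semi-random models · Monotone adversaries · Learning parities with noise

## 1 Introduction

Unless P = NP, no polynomial-time algorithm approximates the maximum clique of an $n$-vertex graph within a factor $n^{1-\varepsilon}$ [12, 20]. Random instances are much easier. A clique of size $k=\Omega(\sqrt n)$ planted in $G(n,1/2)$ can be recovered in polynomial time [1], and this order of magnitude is conjectured to be optimal.

Semi-random models ask how much of the randomness is needed. The model of Feige and Kilian [8] keeps only the random edges that leave the clique, and lets an adversary delete even those. Feige [7] asked whether $k=\Omega(\sqrt n)$ still suffices. Khanna [14] obtained exact recovery at this size when the rest of the graph is assembled from expanders, low-degree graphs and random edges. He asked whether it is enough that every $k$ vertices outside the clique induce average degree at most $\gamma k$.

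We answer both questions positively, on the condition that a different problem is hard. As in derandomization [16], hardness supplies pseudorandomness, and pseudorandomness makes an algorithm correct. We turn any adversary that defeats our algorithm into an attack on sparse parities with noise. We do not obtain an unconditional answer.

### 1.1 Notation

The input graph is $G=(V,E)$, with $|V|=n$ and a loop at every vertex. For a vertex, set or tuple $T$, its common neighborhood in $G$ is $N(T)$. For a vector $e$, put $e(X)=\sum_{v\in X}e_v$. We write $u\sim X$ for a uniform element of $X$. With $S$ the planted clique, the *quality* of a nonempty set $U\subseteq V$ is
$$L(U)=|S\cap U|^2/|U|.$$
Note that $L(U)\le|S\cap U|\le n$.

We write $\|B\|$ for the spectral norm, $|B|_q$ for the entrywise $\ell_q$ norm, and $\circ$ for the entrywise product. We use two standard facts.

- *Schur product theorem.* If $0\preceq A\preceq A'$ and $0\preceq B\preceq B'$, then $0\preceq A\circ B\preceq A'\circ B'$.
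- *Contraction.* If $\psi$ is convex, $z$ is a uniform sign vector and $\|c\|_\infty\le1$, then $\mathbb E\,\psi(c\circ z)\le\mathbb E\,\psi(z)$. Indeed, the left side is convex in $c$ and constant on the corners of the cube.

Logarithms are natural, $n$ is sufficiently large, and "with high probability" means with probability $1-o(1)$. Convex programs are solved by a fixed deterministic ellipsoid algorithm. We suppress exponentially small numerical errors.

### 1.2 Model

**Definition 1.** An instance of $\mathsf{FK}(n,k,p)$ is generated as follows.

1. *(Clique.)* Fix a set $S\subseteq V$ of size $k$ and make it a clique.
2. *(Random cut.)* Add each edge between $S$ and $V\setminus S$ independently with probability $p$.
3. *(Background.)* An adversary sees the cut and chooses any graph on $V\setminus S$.
4. *(Monotone deletions.)* The adversary deletes any edges of the cut.

The adversary has *size $n^\kappa$* if Steps 3 and 4 are computed by a randomized circuit of that size. The instance is *$\gamma$-sparse* if every set of at most $k$ vertices of $V\setminus S$ spans at most $\gamma k^2/2$ edges, not counting loops.

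The $\gamma$-sparse instances are those in Khanna's question. We next state the hardness assumptions.

Let $X\in\{\pm1\}^{m^3\times m}$ be uniform, and let $T\subseteq[m]$ be a uniform set of size $t$. The *noisy parity labels* are $y_v=\zeta_v\prod_{u\in T}X_{vu}$, where the signs $\zeta_v$ are independent and equal $-1$ with probability $\eta$. Let $z\in\{\pm1\}^{m^3}$ be uniform and independent of $X$.

**Hypothesis A (sparse noisy parity).** For every $c$ there are an integer $t\ge1$ and a rational $\eta\in(0,1/2)$ such that, for all large $m$, every circuit $C$ of size $m^c$ satisfies
$$\big|\Pr[C(X,y)=1]-\Pr[C(X,z)=1]\big|\le m^{-c}.$$

**Hypothesis B (with preprocessing).** The same holds when the circuit $C=C_X$ may depend arbitrarily on $X$.

### 1.3 Main Result

**Theorem 1.** *Fix $\varepsilon>0$ and $p,\gamma\in(0,1)$, and let $k\ge\varepsilon\sqrt n$.*

1. *Under Hypothesis B, there is a randomized polynomial-time algorithm that takes $k$ and an instance of $\mathsf{FK}(n,k,p)$, and outputs a list of $k$-cliques. For every adversary, the list contains $S$ with high probability.*
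2. *Under Hypothesis A, for every $\kappa$ there is such an algorithm for all adversaries of size $n^\kappa$.*

*In both cases, on $\gamma$-sparse instances the list is exactly $\{S\}$ with high probability.*

The exponent of the running time is very large. It depends on $\varepsilon$, $p$ and the parameters in the hypothesis, and in part 2 also on $\kappa$.

For $\gamma>p$, the ordinary planted clique instance is $\gamma$-sparse with high probability. So an extension to $k=o(\sqrt n)$ would also break the $\sqrt n$ barrier in fully random graphs.

### 1.4 Related Work

*Planted models for the clique problem.* Alon, Krivelevich and Sudakov [1] recover cliques of size $\Omega(\sqrt n)$ spectrally. They also lower the leading constant by passing to the common neighborhood of a few guessed vertices, a step we reuse. Feige and Krauthgamer [9] tolerate monotone deletions from a fully random graph. Sum-of-squares lower bounds support the $\sqrt n$ threshold [2].

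*Semi-random models for the clique problem.* With an arbitrary background, Charikar, Steinhardt and Valiant [5] reached $k=\tilde\Omega(n^{2/3})$ without deletions. McKenzie, Mehta and Trevisan [15] reached $\Omega(n^{2/3})$ with deletions. Steinhardt [18] showed that lists of size $O(n/k)$ are impossible for $k=o(\sqrt n)$. The table compares later results for $p=1/2$.

| | Size of $k$ | Cut deletions | Time | Assumption |
|---|---|---|---|---|
| Buhai, Kothari, Steurer [4] | $n^{1/2+\varepsilon}$ | Allowed | $n^{O(1/\varepsilon)}$ | None |
| Błasiok et al. [3] | $\Omega(\sqrt n\log^2n)$ | Not allowed | poly$(n)$ | None |
| Guruswami, Wang [11] | $\Omega(\sqrt{n\log n})$ | Not allowed | poly$(n)$ | None |
| This work | $\varepsilon\sqrt n$ | Allowed | poly$(n)$ | Hypothesis B |

The first three algorithms output lists of size $(1+o(1))n/k$. Without $\gamma$-sparsity we claim only polynomial list size. Błasiok et al. [3] asked whether monotone deletions alone can move the computational threshold above $\tilde O(\sqrt n)$. Under Hypothesis B they cannot.

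The use of entrywise products of rows indexed by clique vertices comes from [3]. Cheng and Ge [6] undo semi-random changes by a convex program for which the unchanged instance is a feasibility witness, and our programs follow that pattern. Lemma 3 is a variant of the entropy maximization used in list-decodable learning [4, 13].

*Sparse parities with noise.* The known learning algorithms take time $m^{\Omega(t)}$ [19], and learning juntas reduces to this problem [10]. A distinguisher violating Hypothesis A gives a learner of size $m^{O(c)}$: permute the variables at random and resample one of them, which makes the labels uniform exactly when that variable is in $T$. Hypothesis B is a less standard strengthening. We know neither an attack on it nor a derivation of it from Hypothesis A.

### 1.5 Proof Idea

Before deletions, the product of the $\pm1$ rows of $t$ clique vertices equals $1$ on $S$ and is a sparse parity elsewhere. Deletions hide this vector from the algorithm. However, it still equals $1$ on the observed common neighborhood. So the algorithm optimizes a convex function over all vectors that nearly do so, which we call *completions*. The parity appears only in the analysis, as a witness that the optimum is small.

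The optimizer may be very different from the parity, and its values outside $S$ could cancel the signal on $S$. To prevent this, we multiply two independent completions produced by the same rule. The mean of their product is a square. We use these products as coefficients of positive semidefinite matrices, so nothing cancels.

Our statistic is the spectral norm of an entrywise product of six such matrix sums. For random signs this norm is $O(\sqrt n)$, with no logarithmic loss and with polynomially small failure probability. The hypothesis lets us replace the random signs by completions while keeping this bound for almost all tuples of vertices. For tuples inside $S$, the mean of the statistic exceeds the bound.

This discrepancy yields a set $W$ with $L(W)\ge n^{\Omega(1)}$. From there, an unconditional second-moment argument recovers $S$.

### 1.6 Action of Monotone Adversary

We may assume that $p\ge1/2$ is rational, since an adversary can imitate a smaller $p$ by deleting edges at random. Put
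$$b=\frac p{1-p}\ge1,\qquad \delta=\frac1{48},\qquad K=\frac{30}\delta,\qquad \ell=\Big\lceil\frac{3\log n}{\log(1/p)}\Big\rceil .$$
For $u\in S$ define $\xi_u\in\mathbb R^V$ from the cut *before* deletions. Set $\xi_u(v)=0$ for $v\in S$. For $v\notin S$, set $\xi_u(v)=1$ if $uv$ was added in Step 2, and $\xi_u(v)=-b$ otherwise. These entries are independent and have mean zero.

**Lemma 1.** *Fix $\alpha\in(0,1/2)$ and an even $q\ge4/\alpha$. With high probability the following hold, whatever the adversary does.*

1. *Every $v\notin S$ has at most $(1+p)k/2$ neighbors in $S$.*
2. *Any $\ell$ distinct vertices of $S$ have fewer than $\ell$ common neighbors outside $S$.*
3. *For all distinct two-element sets $\{v,w\}$ and $\{v',w'\}$,*
$$\Big|\sum_{u\in S}\xi_u(v)\xi_u(w)\xi_u(v')\xi_u(w')\Big|\le kn^{-1/5}.$$
4. *For every $v$ and every $S'\subseteq S$ with $|S'|\ge n^\alpha$,*
$$\sum_{w\in V}\big|\mathbb E_{u\sim S'}\,\xi_u(v)\xi_u(w)\big|^q\le\log^2n.$$

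The proof is in Appendix A.1.

**Definition 2.** Let $X\subseteq W\subseteq V$. A vector $r\in\mathbb R^W$ is an *$s$-completion* of $X$ if $r_v\in[0,1]$ for all $v\in X$ and $\sum_{v\in X}(1-r_v)\le s$. Its *defect* is the vector equal to $1-r_v$ on $X$ and to $0$ on $V\setminus X$. A vector $e\in[0,1]^V$ is a *pointer* if $e(S)\ge\delta\, e(V)$ and $e(S)\ge2\ell$.

The next lemma is how we deal with deletions.

**Lemma 2.** *Let $W\subseteq V$ with $s=|S\cap W|\ge2\ell/\delta$, and let $T$ be a nonempty tuple of vertices of $S$.*

1. *The entrywise product of the vectors $\xi_u$, $u\in T$, restricted to $W$, is an $s$-completion of $N(T)\cap W$.*
2. *Every $s$-completion $r$ of $N(T)\cap W$ takes values in $[0,1]$ on $S\cap W$. Either its defect is a pointer, or $r(S\cap W)\ge(1-\delta)s$.*

*Proof.* Every observed cut edge was added in Step 2. So the product equals $1$ on $N(T)\setminus S$ and $0$ on $S$, which gives part 1. For part 2, note that $S\subseteq N(T)$ and that the defect $e$ has $e(V)\le s$. If $e(S)\ge\delta s$, then $e$ is a pointer. Otherwise $r(S\cap W)=s-e(S)\ge(1-\delta)s$. ∎

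### 1.7 Organization

Section 2 recovers the clique from a set of polynomial quality and proves Theorem 1. Section 3 concludes. Appendix A constructs that set, and contains the only use of the hypotheses.

## 2 Recovering the planted clique

Appendix A proves the following.

**Proposition 1.** *In either setting of Theorem 1, there are a constant $\alpha\in(0,1/2)$ and a randomized polynomial-time procedure that outputs a list $\mathcal W$ of vertex sets and a list $\mathcal E$ of vectors in $[0,1]^V$. With high probability, either $\mathcal E$ contains a pointer or some $W\in\mathcal W$ has $L(W)\ge n^\alpha$.*

In this section we fix this $\alpha$ and an even $q\ge4/\alpha$. Lemmas 3 and 4 hold for every graph. Lemmas 5 and 6 assume the conclusions of Lemma 1.

**Lemma 3 (covering).** *Let $U\subseteq V$ be nonempty. For $u\in U$, let $\mathcal K_u$ be a nonempty compact convex subset of a common space of polynomial dimension, given by polynomially many linear and semidefinite constraints. Let $\mu$ be a polynomial-time computable seminorm on that space. In polynomial time we can find $w_u\ge0$ and $z_u\in\mathcal K_u$ with*
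$$\sum_u w_u+\mu\Big(\sum_uw_uz_u\Big)\le K|U|. \tag{1}$$
*Call $u$ covered if $w_u\ge1$. Suppose $S'\subseteq U$ has $|S'|\ge2/\delta$, and there are $z_u^*\in\mathcal K_u$ with $\mu(\sum_{u\in S'}z_u^*)\le|S'|$. Then all but $\delta|S'|$ vertices of $S'$ are covered.*

*Proof.* Maximize, to additive error $1$,
$$\sum_u\min(w_u,2)-\frac\delta{10}\Big[\sum_uw_u+\mu\Big(\sum_uw_uz_u\Big)\Big].$$
This is concave in the variables $(w_u,w_uz_u)$, which range over the convex cones generated by the sets $\{1\}\times\mathcal K_u$. The zero solution has value $0$. So the bracket is at most $(10/\delta)(2|U|+1)$, which gives (1).

Now add $(1,z_u^*)$ to the variables of each $u\in S'$. The first sum grows by at least the number of uncovered vertices of $S'$. The penalty grows by at most $\delta|S'|/5$. Hence at most $\delta|S'|/5+1\le\delta|S'|$ vertices of $S'$ are uncovered. ∎

**Lemma 4 (from tuples to sets).** *Let $h$ be a constant, let $S\cap U\neq\emptyset$, and let $f:U^h\to[0,\infty)$ satisfy*
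$$\mathbb E_{(S\cap U)^h}f\ \ge\ R\,\big(\mathbb E_{U^h}f^2\big)^{1/2}>0 .$$
*From the table of $f$ we can compute at most $hn^h$ subsets of $U$, one of which has quality at least $R^{2/h}L(U)/(1+\log n)$.*

*Proof.* For $0\le i\le h$ define
$$f_i(u_1,\dots,u_i)=\big(\mathbb E_{u_{i+1},\dots,u_h\sim U}\,f^2\big)^{1/2}.$$
For each $i\ge1$ and $P\in U^{i-1}$, sort $U$ by decreasing $f_i(P,\cdot)$ and output all initial segments.

The means $a_i=\mathbb E_{(S\cap U)^i}f_i$ are positive, and $a_h\ge Ra_0$. So $a_i\ge R^{1/h}a_{i-1}$ for some $i$. By averaging, there is a $P$ for which $g=f_i(P,\cdot)$ is nonzero and $\mathbb E_{S\cap U}\,g\ge R^{1/h}f_{i-1}(P)$. Since $f_{i-1}(P)=\|g\|_2/\sqrt{|U|}$, this says
$$g(S\cap U)\ge R^{1/h}\sqrt{L(U)}\,\|g\|_2 .$$
Let $g_1\ge g_2\ge\dots$ be the sorted values, followed by $0$. Let $U_j$ be the initial segment of size $j$, and let $\Lambda=\max_jL(U_j)$. Summation by parts and Cauchy–Schwarz give
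$$g(S\cap U)=\sum_j(g_j-g_{j+1})|S\cap U_j|\le\sqrt\Lambda\sum_jg_j\big(\sqrt j-\sqrt{j-1}\big)\le\sqrt{\Lambda(1+\log n)}\,\|g\|_2 .$$
Comparing the two bounds proves the lemma. ∎

**Lemma 5 (refinement).** *There is a polynomial-time procedure that takes nonempty sets $W,U$ and an integer $s$, and outputs a list of sets and a list of defects. Suppose that $s=|S\cap W|$ and $L(W),L(U)\ge n^\alpha$. Then one of the defects is a pointer, or one of the sets has quality at least $n^{\alpha/(2q)}L(U)$.*

*Proof.* For $u\in U$, let $\mathcal K_u$ consist of the pairs $(r,B)$ such that $r$ is an $s$-completion of $N(u)\cap W$, $B\succeq rr^{\mathsf T}$, and every diagonal entry of $B$ is at most $b^2$. Apply Lemma 3 with
$$\mu(r,B)=|B|_q\big/(|W|\log^2n)^{1/q},$$
obtaining $w_u$ and $(r_u,B_u)$. Output the defects of the covered vertices, and reset $r_u=0$ for the others. Then output the sets that Lemma 4 gives for $|F|$, where
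$$F(u_1,\dots,u_q)=\sum_{v\in W}\prod_{i=1}^qr_{u_i}(v).$$

We first bound $F$ on $U^q$. Put
$$C=\frac1{|U|}\sum_ur_ur_u^{\mathsf T},\qquad \bar B=\frac1{|U|}\sum_uw_uB_u .$$
Then $0\preceq C\preceq\bar B$. The Schur product theorem and (1) give
$$\mathbb E_{U^q}F^2=\mathbf 1^{\mathsf T}C^{\circ q}\mathbf 1\le\mathbf 1^{\mathsf T}\bar B^{\circ q}\mathbf 1=|\bar B|_q^q\le K^q|W|\log^2n .$$

Next let $S'=S\cap U$, so that $|S'|\ge n^\alpha$. By Lemma 2(1) and Lemma 1(4), the pairs $(\xi_u,\xi_u\xi_u^{\mathsf T})$ restricted to $W$ are witnesses $z_u^*$ for $S'$. So a $1-\delta$ fraction of $S'$ is covered.

Suppose no defect is a pointer. By Lemma 2(2), the vector $\bar r=\mathbb E_{u\sim S'}r_u$ has average at least $(1-\delta)^2\ge1/2$ on $S\cap W$. Since $q$ is even,
$$\mathbb E_{(S')^q}F=\sum_{v\in W}\bar r(v)^q\ge\sum_{v\in S\cap W}\bar r(v)^q\ge2^{-q}s .$$
As $s^2\ge n^\alpha|W|$, Lemma 4 applies with $R=n^{\alpha/3}$. Finally, $R^{2/q}/(1+\log n)\ge n^{\alpha/(2q)}$. ∎

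**Lemma 6 (from a pointer to the clique).** *Given a pointer $e$, we can compute in polynomial time a list that contains $S$ with probability at least $1-\exp(-n)$.*

*Proof.* Sample $\ell$ vertices independently, with probabilities proportional to $e$. Let $Z$ be their common neighborhood. Output the set of vertices of $Z$ that have at least $k$ neighbors in $Z$.

Each sample is a new vertex of $S$ with conditional probability at least $(e(S)-\ell)/e(V)\ge\delta/2$. Suppose this happens all $\ell$ times. Then $S\subseteq Z$, and $|Z\setminus S|<\ell$ by Lemma 1(2). By Lemma 1(1), a vertex outside $S$ has at most $(1+p)k/2+\ell<k$ neighbors in $Z$. So the output is $S$.

Repeat $n(2/\delta)^\ell$ times, which is polynomial in $n$. ∎

*Proof of Theorem 1.* Run Algorithm 1. It has a constant number of rounds, each with polynomial branching, so it takes polynomial time.

Assume the conclusions of Lemma 1 and Proposition 1, and suppose that $\mathcal E$ contains no pointer after Step 2. Then some $W\in\mathcal W$ has $L(W)\ge n^\alpha$. For this $W$ and $s=|S\cap W|$, Lemma 5 multiplies the best quality in $\mathcal U$ by at least $n^{\alpha/(2q)}$ in each round. After the last round some set has quality greater than $n$, which is impossible. So $\mathcal E$ contains a pointer, and Lemma 6 finds $S$.

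Now let the instance be $\gamma$-sparse, and suppose $S'\ne S$ is another $k$-clique. Applying Lemma 1(1) to a vertex of $S'\setminus S$ gives $|S'\setminus S|\ge(1-p)k/2\ge\ell$. Lemma 1(2) then gives $|S'\cap S|<\ell$. So $S'\setminus S$ spans at least $\binom{k-\ell}2>\gamma k^2/2$ edges, a contradiction. ∎

> **Algorithm 1.** Recovering $S$.
>
> **Input:** $G$ and $k$. **Output:** a list of $k$-cliques.
>
> 1. Compute $\mathcal W$ and $\mathcal E$ by Proposition 1.
> 2. For each $W\in\mathcal W$ and $s\in[n]$, set $\mathcal U=\{W\}$ and repeat $\lceil2q/\alpha\rceil$ times:
>    - Apply Lemma 5 to $(W,U,s)$ for every $U\in\mathcal U$.
>    - Add the resulting defects to $\mathcal E$, and replace $\mathcal U$ by the resulting sets.
> 3. Run the procedure of Lemma 6 on every nonzero $e\in\mathcal E$.
> 4. Return the distinct $k$-cliques among the outputs.

## 3 Conclusion and Future Work

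Under Hypothesis B, an arbitrary background and monotone deletions do not raise the $\sqrt n$ threshold for planted clique at constant edge probability. Under Hypothesis A the same holds for adversaries of fixed polynomial size.

The main open problem is to remove the assumption. It enters only in Lemma 9, where parities must fool certain convex functions built from spectral norms. These functions depend on about $n^2$ adversarial bits, while the cut has about $n^{3/2}$ random bits, so a direct union bound fails. An unconditional proof of that lemma would make Theorem 1 unconditional.

## Appendix A. Analysis

We prove Lemma 1 and Proposition 1. The constants for the proposition are chosen in the following order.

- $C_1\ge1$ is the constant of Lemma 7. It depends only on $p$.
- $c_0$ is the absolute exponent in the running time of Section A.3.
- $c=3\max(c_0,\kappa,30)+1$, where $\kappa=0$ in part 1 of Theorem 1.
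- $t$ and $\eta$ are given by the relevant hypothesis for this $c$. Put $\theta=(1-2\eta)b^{-t}$.
- $j$ is large enough that $d=\lceil2p^jn\rceil+k$ satisfies
$$\theta^{12}\,(k^2/d)^{7/2}\ge8C_1 . \tag{2}$$

The last choice is possible because $d/k^2\le2p^j/\varepsilon^2+o(1)$. Note that $d=\Theta(n)$ and $n\le k^3$.

The procedure tries every set $Q$ of $j$ vertices. Whenever $V_0=N(Q)$ satisfies $k\le|V_0|\le d$, it runs the steps of Sections A.2, A.3 and A.5 on $V_0$. We analyze one fixed $Q\subseteq S$. For this choice $S\subseteq V_0$, and $|V_0|\le d$ with high probability by a Chernoff bound.

### A.1 Properties of the random cut

*Proof of Lemma 1.* Part 1 follows from a Chernoff bound. For part 2, the expected number of complete $\ell\times\ell$ subgraphs of the cut is at most $n^{2\ell}p^{\ell^2}\le n^{-\ell}$.

In part 3 some vertex occurs exactly once among $v,w,v',w'$. So the summands are independent, centered and bounded by $b^4$. Hoeffding's inequality and a union bound show that all the sums are $O(\sqrt{k\log n})$ in absolute value. This is at most $kn^{-1/5}$.

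For part 4, fix $v\notin S$ and a set $S'$ of size $m\ge n^\alpha$. Put $\rho_w=\mathbb E_{u\sim S'}\xi_u(v)\xi_u(w)$. Given the edges at $v$, the variables $\rho_w$ with $w\ne v$ are independent and subgaussian with variance proxy $b^4/m$. In particular $\mathbb E\exp(m\rho_w^2/(4b^4))\le\sqrt2$. So for a set $Y\not\ni v$ of $m$ vertices,
$$\Pr\Big[\sum_{w\in Y}\rho_w^2\ge16b^4\log n\Big]\le2^{m/2}n^{-4m}.$$
Take a union bound over $m$ and the at most $n^{2m+1}$ triples $(v,S',Y)$. With high probability, the $m$ largest values $\rho_w^2$ with $w\neq v$ sum to $O(\log n)$, and hence each remaining one is $O(\log n/m)$. Also $|\rho_w|\le b^2$ for all $w$. Therefore
$$\sum_w|\rho_w|^q\le O(\log n)+n\cdot O(\log n/m)^{q/2}=O(\log n).\qquad∎$$

### A.2 Bounding the statistic for random signs

For a symmetric matrix $B$, let $\mathrm{up}(B)$ be the vector of its entries above the diagonal. For $u\in V_0$, let $\mathcal K_u$ consist of the triples $(r,B,\Gamma)$ such that

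- $r\in\mathbb R^{V_0}$ is a $k$-completion of $N(u)\cap V_0$;
- $B\succeq rr^{\mathsf T}$, and the diagonal entries of $B$ are at most $b^2$;
- $\Gamma\succeq\mathrm{up}(B)\mathrm{up}(B)^{\mathsf T}$, and the diagonal entries of $\Gamma$ are at most $b^4$.

Put $\lambda=n^{-1/5}$. Let $\mu(r,B,\Gamma)$ be the largest absolute off-diagonal entry of $\Gamma$, divided by $\lambda$. Apply Lemma 3, obtaining $w_u$ and $(r_u,B_u,\Gamma_u)$. Add the defects of the covered vertices to $\mathcal E$. For the other vertices, reset $r_u=0$ and $B_u=0$.

By (1), the matrix $\Sigma=d^{-1}\sum_uw_u\Gamma_u$ satisfies
$$\frac1d\sum_u\mathrm{up}(B_u)\mathrm{up}(B_u)^{\mathsf T}\preceq\Sigma,\qquad |\Sigma(e,e')|\le Kb^4\,(\mathbf 1_{e=e'}+\lambda), \tag{3}$$
where $e,e'$ range over positions above the diagonal. This holds for every input graph. If Lemma 1(3) holds, the triples with $r=\xi_u$, $B=rr^{\mathsf T}$ and $\Gamma=\mathrm{up}(B)\mathrm{up}(B)^{\mathsf T}$ are witnesses for $S$. In that case all but $\delta k$ vertices of $S$ are covered.

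For $x_1,\dots,x_6\in[-1,1]^{V_0}$ define
$$M_x=\frac1{\sqrt d}\sum_{u\in V_0}x(u)B_u,\qquad M(x_1,\dots,x_6)=M_{x_1}\circ\dots\circ M_{x_6},$$
$$\Psi(x_1,\dots,x_6)=n^{-5}\max\big(0,\ \|M(x_1,\dots,x_6)\|-C_1\sqrt d\,\big).$$
The entries of each $B_u$ are at most $b^2$ in absolute value, so $\|M\|=O(n^4)$. Hence $\Psi$ takes values in $[0,1]$. It is convex and $1$-Lipschitz for $\|\cdot\|_\infty$ in each argument, and it vanishes when any argument is zero.

We use the following published bound.

**Theorem 2 (Seginer [17]).** *There is an absolute constant $K_0$ such that every $d\times d$ matrix $A$ with independent, identically distributed, centered entries satisfies, for $1\le h\le2\log d$,*
$$\mathbb E\|A\|^h\le K_0^h\Big(\mathbb E\max_i\|A_{i\cdot}\|_2^h+\mathbb E\max_j\|A_{\cdot j}\|_2^h\Big).$$

**Lemma 7.** *There is $C_1=C_1(p)$ such that independent uniform sign vectors $z_1,\dots,z_6$ satisfy $\mathbb E\,\Psi(z_1,\dots,z_6)\le n^{-30}$.*

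*Proof.* Let $h$ be the least even integer with $h\ge\log d$, so that $d^{1/h}=O(1)$. For a random matrix $A$ write $[A]=(\mathbb E\|A\|^h)^{1/h}$. We show that $[M]\le C_2\sqrt d$ for some $C_2=C_2(p)\ge1$. With $C_1=\exp(31)\,C_2$, Markov's inequality then gives
$$\mathbb E\Psi\le\Pr\big[\|M\|>C_1\sqrt d\,\big]\le d^{-31}\le n^{-30}.$$

Each diagonal entry of $M$ is a product of six independent Rademacher sums of variance at most $b^4$. By Khintchine's inequality the diagonal contributes $O(h^3)$ to $[M]$. It remains to bound the strictly upper triangular part, which we pad with zeros to size $d\times d$.

*Passing to Gaussians.* The $h$-th power of the norm is convex in each of the six factors. By Jensen's inequality, its mean can only grow if we replace each sign by $\sqrt{\pi/2}$ times a standard Gaussian. It can also only grow if we add independent centered Gaussian noise to each factor. So by (3), up to a factor depending only on $p$, it suffices to bound $[Z]$ for
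$$Z=Z_1\circ\dots\circ Z_6 .$$
Here the $Z_i$ are independent centered Gaussian matrices with $|\mathrm{Cov}(Z_i(e),Z_i(e'))|\le\mathbf 1_{e=e'}+\lambda$ for all positions $e,e'$.

*Comparing moments.* Let $J$ be the all-ones matrix. Put
$$Y_i=A_i+\sqrt\lambda\,g_iJ,\qquad Y=Y_1\circ\dots\circ Y_6,$$
where the scalars $g_i$ and all entries of the $d\times d$ matrices $A_i$ are independent standard Gaussians. Then $\mathrm{Cov}(Y_i(e),Y_i(e'))=\mathbf 1_{e=e'}+\lambda$. Wick's formula gives, for all positions $e_1,\dots,e_h$,
$$\big|\mathbb E\,Z_i(e_1)\cdots Z_i(e_h)\big|\le\mathbb E\,Y_i(e_1)\cdots Y_i(e_h).$$
Expand the trace into monomials and use the independence of the six factors. This gives
$$\mathbb E\|Z\|^h\le\mathbb E\,\mathrm{tr}(ZZ^{\mathsf T})^{h/2}\le\mathbb E\,\mathrm{tr}(YY^{\mathsf T})^{h/2}\le d\,\mathbb E\|Y\|^h .$$

*Bounding $Y$.* For $I\subseteq[6]$, let $A_I$ be the entrywise product of the $A_i$ with $i\in I$, and let $A_\emptyset=J$. A standard Gaussian has $L^h$ norm at most $\sqrt h$. Expanding $Y$ therefore gives
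$$[Y]\le\sum_{I\subseteq[6]}(\lambda h)^{(6-|I|)/2}\,[A_I].$$
The term $I=\emptyset$ equals $(\lambda h)^3d$, which is at most $\sqrt d$.

For $I\ne\emptyset$, the entries of $A_I$ are independent and centered, with variance $1$ and $L^h$ norm at most $h^3$. By the Marcinkiewicz–Zygmund inequality, the squared length of a row or column differs from $d$ by $O(h^7\sqrt d)$ in $L^{h/2}$. So its length has $L^h$ norm at most $\sqrt{2d}$. Taking the maximum over rows or columns costs a factor $d^{1/h}=O(1)$. Theorem 2 now gives $[A_I]=O(\sqrt d)$. Since $\lambda h\le1$, we get $[Y]=O(\sqrt d)$. ∎

### A.3 Replacing random signs by completions

Put $H=n^{30}$, and $\beta_i=n^{2i-30}$ for $0\le i\le6$. For $i=1,\dots,6$ in turn, we construct a map
$$y_i:V_0^t\to[-1,1]^{V_0}.$$
Let $x_i=y_i(T_i)\circ y_i(T_i')$, where all the tuples $T_i,T_i'$ are independent and uniform in $V_0^t$. Let $z_1,\dots,z_6$ be independent uniform sign vectors. Define
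$$\psi_i(x)=\mathbb E\,\Psi(x_1,\dots,x_{i-1},x,z_{i+1},\dots,z_6),\qquad E_i=\mathbb E\,\Psi(x_1,\dots,x_i,z_{i+1},\dots,z_6).$$
Each $\psi_i$ is convex. Also $\mathbb E\,\psi_i(z_i)=E_{i-1}$ and $\mathbb E\,\psi_i(x_i)=E_i$.

The map $y_i$ occurs twice in $x_i$, so we build it in rounds $a=1,\dots,H$. Round $a$ defines a map $y_{i,a}$ using the convex function
$$\phi_{i,a}(y)=\frac1H\sum_{a'<a}\mathbb E_{T'\sim V_0^t}\ \psi_i\big(y\circ y_{i,a'}(T')\big).$$
This is the mean of a random convex $1$-Lipschitz function with values in $[0,1]$. To sample that function, draw $a'\sim[H]$, the tuple $T'$, and the other five arguments of $\Psi$, and take the zero function if $a'\ge a$. Let $\hat\phi_{i,a}$ be the average of $n^{70}$ independent samples.

Given $T\in V_0^t$, minimize $\hat\phi_{i,a}$ over the polytope
$$\mathcal Y(T)=\big\{y\in[-1,1]^{V_0}:\ y/\theta\text{ is a $k$-completion of }N(T)\cap V_0\big\}.$$

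- If the minimum is at most $\beta_i$, let $y_{i,a}(T)$ be the minimizer, and add the defect of $y_{i,a}(T)/\theta$ to $\mathcal E$.
- Otherwise call $T$ *rejected* in round $(i,a)$, and set $y_{i,a}(T)=0$.

Finally put $y_i=H^{-1}\sum_ay_{i,a}$.

Evaluating these maps on all tuples takes time $n^{t+O(1)}$. Building the functions $\hat\phi_{i,a}$, however, requires the maps only on sampled tuples. So given $G$ and $Q$, we can run Section A.2, build all the $\hat\phi_{i,a}$ and evaluate one of them with a randomized circuit of size $n^{c_0}$. The exponent $c_0$ is absolute, because $t,\eta,j,p$ affect only constant factors.

**Lemma 8.** *For every graph, with probability at least $1-\exp(-n)$ over the samples, the following hold for all $i\in[6]$ and $a\in[H]$.*

1. *$E_i\le5\beta_i$.*
2. *For every $\omega\in[-1,1]^{V_0}$ and uniform signs $z$, we have $\mathbb E_z\,\hat\phi_{i,a}(\omega\circ z)\le6\beta_{i-1}$.*

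*Proof.* The cube has a $(\beta_0/4)$-net for $\|\cdot\|_\infty$ with at most $(9n^{30})^n$ points. Condition on the earlier rounds. By Hoeffding's inequality, $|\hat\phi_{i,a}-\phi_{i,a}|$ exceeds $\beta_0/2$ at a given point with probability at most $2\exp(-n^{10}/2)$. So with probability at least $1-\exp(-n)$, we have $|\hat\phi_{i,a}-\phi_{i,a}|\le\beta_0$ everywhere, in all rounds. Assume this.

Since $\hat\phi_{i,a}(0)=0$, every tuple $T$, rejected or not, has $\phi_{i,a}(y_{i,a}(T))\le\beta_i+\beta_0$. By convexity,
$$E_i\le\frac1{H^2}\sum_{a,a'}\mathbb E_{T,T'}\,\psi_i\big(y_{i,a}(T)\circ y_{i,a'}(T')\big).$$
The terms with $a=a'$ contribute at most $1/H=\beta_0$. The terms with $a'<a$ contribute
$$\frac1H\sum_a\mathbb E_T\,\phi_{i,a}(y_{i,a}(T))\le\beta_i+\beta_0,$$
and the terms with $a'>a$ contribute the same by symmetry. This proves part 1.

For part 2, contraction gives $\mathbb E_z\,\phi_{i,a}(\omega\circ z)\le E_{i-1}$. This is at most $5\beta_{i-1}$, by part 1 if $i>1$ and by Lemma 7 if $i=1$. Passing to $\hat\phi_{i,a}$ adds at most $\beta_0$. ∎

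### A.4 Tuples inside the clique are rarely rejected

Let $\pi_i$ be the fraction of pairs $(a,T)\in[H]\times S^t$ such that $T$ is rejected in round $(i,a)$. Put $\pi_i=0$ if $|V_0|>d$.

**Lemma 9.** *In either setting of Theorem 1, $\mathbb E\,\pi_i=o(1)$ for every $i\in[6]$.*

*Proof.* We build a distinguisher with $m=k$ variables. Index the columns of $X$ by $S$ and its first $n-k$ rows by $V\setminus S$. Given $X$ and a label vector, do the following.

1. For $u\in S$ and $v\notin S$, add the edge $uv$ if $X_{vu}=1$. If $X_{vu}=-1$, add it independently with probability $2p-1$.
2. Run the adversary on this cut to obtain $G$. Output $0$ if $|V_0|>d$.
3. Build the functions of Section A.3, and draw $a\sim[H]$.
4. Let $\tilde y\in[-1,1]^{V_0}$ equal the labels on $V_0\setminus S$ and zero on $S$. Output $1$ with probability $\hat\phi_{i,a}(\tilde y)$.

The cut in Step 1 has independent edges of probability $p$, so $G$ has the correct distribution. We set $\hat\phi_{i,a}=0$ when $|V_0|>d$.

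If the adversary has size $n^\kappa$, the whole test is a randomized circuit of size at most $k^c$. For an arbitrary adversary, fix all the coins. Then $G$ is a function of $X$, and hardwiring it leaves a circuit $C_X$ of size at most $k^c$. In each case the relevant hypothesis, averaged over the coins, bounds the advantage by $k^{-c}\le\beta_0$.

*Uniform labels.* These are independent of $\hat\phi_{i,a}$. By Lemma 8(2), the test outputs $1$ with probability at most $6\beta_{i-1}+\exp(-n)$. Hence on parity labels it outputs $1$ with probability at most $8\beta_{i-1}$.

*Parity labels.* Let $T\subseteq S$ be the secret. It is independent of $G$ and of $\hat\phi_{i,a}$. Condition on $T$, on the cut of Step 1, and on the coins of Steps 2 and 3. This determines $V_0$ and $\hat\phi_{i,a}$.

The entries of $X$ remain independent under this conditioning. The entry $X_{vu}$ has mean $(1-p)/p=1/b$ if the edge $uv$ was added, and mean $-1$ otherwise. In both cases its mean is $\xi_u(v)/b$. So $\tilde y$ has conditional mean
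$$y_T^*(v)=\theta\prod_{u\in T}\xi_u(v).$$
Since $\hat\phi_{i,a}$ is convex, Jensen's inequality gives
$$\mathbb E\,\hat\phi_{i,a}(y_T^*)\le\mathbb E\,\hat\phi_{i,a}(\tilde y)\le8\beta_{i-1}.$$

By Lemma 2(1) and the choice of $\theta$, the vector $y_T^*$ lies in $\mathcal Y(T)$. So $T$ is rejected only if $\hat\phi_{i,a}(y_T^*)>\beta_i$. By Markov's inequality this has probability at most $8n^{-2}$. A uniform tuple in $S^t$ has a repeated vertex with probability at most $t^2/k$. Therefore $\mathbb E\,\pi_i\le8n^{-2}+t^2/k$. ∎

### A.5 Putting things together

*Proof of Proposition 1.* Define $f$ on $V_0^{12t}$ by
$$f(T_1,T_1',\dots,T_6,T_6')=\Psi\big(y_1(T_1)\circ y_1(T_1'),\ \dots,\ y_6(T_6)\circ y_6(T_6')\big).$$
The procedure adds to $\mathcal W$ the sets that Lemma 4 gives for $f$.

By Lemmas 1, 8 and 9, the following hold together with high probability:

- $|V_0|\le d$;
- all but $\delta k$ vertices of $S$ are covered in Section A.2;
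- $E_6\le5\beta_6$;
- $\pi_i\le\delta$ for all $i$.

Assume these, and suppose that $\mathcal E$ contains no pointer. Since $0\le f\le1$,
$$\mathbb E_{V_0^{12t}}f^2\le E_6\le5n^{-18}. \tag{4}$$

Now draw all twelve tuples independently from $S^t$, and put $\bar y_i=\mathbb E_{T\sim S^t}\,y_i(T)$. The $i$-th argument of $\Psi$ has mean $\bar y_i\circ\bar y_i$. By multilinearity, the matrix $M$ has mean
$$\bar M=d^{-3}\sum_{u_1,\dots,u_6\in V_0}\Big(\prod_{i=1}^6\bar y_i(u_i)^2\Big)\,B_{u_1}\circ\dots\circ B_{u_6}.$$
Every summand is positive semidefinite, so we may drop those with some $u_i\notin S$. Using $B_u\succeq r_ur_u^{\mathsf T}$, the Schur product theorem and Jensen's inequality, we get
$$\mathbf 1_S^{\mathsf T}\bar M\,\mathbf 1_S\ \ge\ \frac{\theta^{12}k^8}{d^3}\Big(\mathbb E_{u_1,\dots,u_6,v\sim S}\ \prod_{i=1}^6\frac{\bar y_i(u_i)}\theta\,r_{u_i}(v)\Big)^2 .$$

By Lemma 2(2), each of the twelve factors $\bar y_i(u_i)/\theta$ and $r_{u_i}(v)$ lies in $[0,1]$. Each has mean at least $(1-\delta)^2\ge1-2\delta$, because at most a $\delta$ fraction of the underlying completions was reset to zero and no defect is a pointer. So their product has mean at least $1-24\delta=1/2$. With (2), this gives
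$$\|\bar M\|\ge\frac{\theta^{12}k^7}{4d^3}\ge2C_1\sqrt d .$$
Since $\Psi$ is a convex function of the matrix $M$,
$$\mathbb E_{S^{12t}}f\ge n^{-5}\big(\|\bar M\|-C_1\sqrt d\,\big)\ge n^{-5}. \tag{5}$$

By (4) and (5), Lemma 4 applies with $h=12t$ and $R=n$. Also $L(V_0)\ge k^2/d\ge1$. So some $W\in\mathcal W$ has
$$L(W)\ge\frac{n^{1/(6t)}}{1+\log n}\ge n^{1/(7t)} .$$
This proves the proposition with $\alpha=1/(7t)$. ∎
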